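\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\tp}{\widetilde{\mathbb{P}}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\kb}{\bar\kappa}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Trading Information for Budget in Curing Epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An epidemic spreads on a known graph. A controller has a limited total curing rate, its budget, and sees each node only through noisy flags that carry information at rate $\kappa$. We study the budget needed on the complete binary tree with $N$ nodes. For $0<\kappa\le 1$, we show that with a budget below $\min\{c\kappa^{-2.98}\log N,\ e^{c\sqrt{\log N}}\}$, where $c=c(\epsilon)>0$, every strategy needs expected time at least $\exp(N^{1-\epsilon})$ when $N$ is large. The earlier bound of Hoffmann and Caramanis has exponent $1$ in place of $2.98$, and time $e^{\Omega(\log^2N)}$. Conversely, budget $(2/\kappa)^C\log N$ cures the tree in linear expected time, for an absolute constant $C$ that we do not match to the lower exponent. For fixed $\kappa>0$, our strategy cures every connected bounded-degree graph of {\sc CutWidth} $W$ in linear expected time with budget $O(W+\log N)$. This disproves the earlier theorem in the case of constant information, where it asserts that no multiple of the {\sc CutWidth} suffices on the tree.
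\end{abstract}

\section{Introduction}

Whoever fights a disease or a computer virus on a network depends on two scarce resources. One is treatment, which can be given only at a limited rate. The other is information, since tests are imperfect and it takes time to learn whether a node is infected. A shortage of information can be made up for by treating more nodes than necessary. This paper is about how much extra treatment that takes.

With exact observations, a budget proportional to the {\sc CutWidth} of the graph plus $\log N$ cures any bounded-degree graph quickly \cite{DOT14}. Hoffmann and Caramanis \cite{HC} introduced the version with noisy observations and studied it on the complete binary tree. Their main theorem concerns budgets $r$ polynomial in $\log N$. It states that curing takes superpolynomial time when the information received per node and per unit time is $O(\log N\sqrt{\log r}/r)$. Their only positive result ignores the observations and uses a budget polynomial in $N$. It was thus unknown whether a polylogarithmic budget could ever suffice with tests of fixed accuracy.

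We improve this picture from both sides. Weak information is more costly than was known: up to budgets of size $e^{c\sqrt{\log N}}$, the required budget grows at least like $\log N$ times the power $2.98$ of the inverse information rate. On the other hand, a fixed power always suffices. In particular, tests of fixed accuracy cost only a constant factor, so the theorem of \cite{HC} is false in that case. Section~\ref{sec:main} gives the precise statements and locates the discrepancy.

\subsection{Related Work and Background}

Drakopoulos, Ozdaglar and Tsitsiklis \cite{DOT14,DOT15} related curing under complete information to the following quantity.

\begin{definition}
The \textbf{cut} of a set of nodes is the number of edges with exactly one end in the set. The {\sc CutWidth} $W$ of a graph is the least integer for which the nodes can be ordered so that every initial segment has cut at most $W$.
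\end{definition}

The complete binary tree has $W=\Theta(\log N)$ \cite{Len}. For maximum degree $\Delta$ and large $N$, the policy of \cite{DOT14} cures the graph in expected time $O(N/r)$ when $r\ge\max\{4W,16\Delta\log_2N\}$. It follows an optimal ordering and repairs each reinfection on sight. Yi et al.\ \cite{Yi} give computationally efficient versions. Containment on trees has also been studied in contact tracing models \cite{Bar,MK}, in which a node that has been dealt with stays harmless. We know of no earlier improvement on the bounds of \cite{HC}.

We borrow several ideas. The outer structure of our lower bound is that of \cite{HC}: a large infected set with a low cut comes close to the root, and from there it has many chances to escape. The speed $4.311\ldots$ of the fastest infection paths, and the way to capture it with an embedded branching process, come from the first-birth problem \cite{Big} and the height of random search trees \cite{Dev}. The new step is to show that a controller who watches the flags cannot stop these paths.

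Our strategy sweeps the graph in the order used by \cite{DOT14}. It selects nodes by maximizing a score over connected sets, as in cluster detection \cite{ACD}. We bound its errors by counting connected sets, as in the analysis of minimum-weight decoding \cite{DKLP}.

\section{Model and main contributions}

We first describe the dynamics and the observations, and then state the results. Logarithms are natural unless a base is shown.

\subsection{The controlled SI model}

The graph is connected and has $N\ge2$ nodes. Let $X_u$ be the infected set at time $u$. Every directed edge carries an independent Poisson process of \textbf{arrows} of rate $1$, and an arrow from an infected node infects its target. Node $z$ receives \textbf{cure marks} at a rate $r_z(u)$ chosen by the controller, and a mark makes it susceptible. The budget constraint is $\sum_z r_z(u)\le r$, as in \cite{DOT14} (see Remark~\ref{rem:equality} for equality). The marks can be generated by one Poisson \textbf{clock} of rate $r$. At each ring, an independent uniform label sends the mark to $z$ with probability $r_z(u)/r$.

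\begin{definition}
A path is \textbf{crossed} during a time interval if its successive edges carry forward arrows at increasing times in that interval. A node is \textbf{reachable} from a set $S$ during the interval if it lies in $S$ or ends a crossed path that starts in $S$.
\end{definition}

Both notions depend only on the arrows.

\subsection{Partial Information}

Fix $0<\tau\le1$. At times $\tau,2\tau,\dots$, each node independently raises a flag, with probability $p$ if it is infected and $q$ otherwise. A \textbf{strategy} chooses the rates as a function of time, of all earlier flags, and of a private random seed.

\begin{definition}
The \textbf{information rate} is
\[
\kappa=-\frac1\tau\log\Big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big)\in[0,\infty].
\]
\end{definition}

Information is measured in \cite{HC} by $\mathcal D(p\|q)/\tau$, where $\mathcal D$ is the Kullback--Leibler divergence. Jensen's inequality gives $\kappa\le \mathcal D(p\|q)/(2\tau)$, so an impossibility result in terms of $\kappa$ implies one in those terms. The divergence is unsuitable for positive results, since $q=0$ makes it infinite however small $p>0$ is.

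In \cite{HC} the infections and cures are also discretized with step $\tau$, and $\tau\to0$. Fix the graph, the budget and a time horizon. For rates that change only at multiples of $\tau$, the two models can be coupled to agree at all those times outside an event of probability $O(\tau)$, namely that some step contains two events. Our strategy changes rates at prescribed times, which can be rounded at the same cost. We prove both theorems by bounding the probability of curing within a fixed horizon, uniformly in $\tau$, so they also hold in that limit.

\subsection{Main contributions}\label{sec:main}

Let $v_*=4.311\ldots$ be the root larger than $2$ of $v\log(2e/v)=1$, and let $\gamma_*=v_*\log2=2.988\ldots$

\begin{theorem}[Impossibility]\label{th:lower}
For all $0<\gamma<\gamma_*$ and $\epsilon>0$ there are $c>0$ and $N_0$ such that the following holds. Start from a fully infected complete binary tree with $N\ge N_0$ nodes. If
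\[
r\le\min\Big\{c\,\max(1,\kappa^{-\gamma})\log N,\ \ e^{c\sqrt{\log N}}\Big\},
\]
then every strategy with budget $r$ has expected curing time at least $\exp(N^{1-\epsilon})$.
\end{theorem}

\begin{theorem}[Achievability]\label{th:upper}
Suppose that $\kappa>0$, and let $\kb=\min(\kappa,1)$. The following hold for every initial infected set.
\begin{enumerate}
\item The complete binary tree can be cured in expected time at most $CN$ with budget $(2/\kb)^C\log N$, where $C$ is an absolute constant.
\item Every connected graph of maximum degree $\Delta$ and {\sc CutWidth} $W$ can be cured in expected time at most $CN$ with budget $e^{C/\kb}(W+\log N)$, where $C$ depends only on $\Delta$.
\end{enumerate}
\end{theorem}

\paragraph{Interpreting the results.}
For $e^{-o(\sqrt{\log N})}\le\kappa\le1$, the budget needed to cure the tree in polynomial expected time lies between
\[
c\,\kappa^{-2.98}\log N\qquad\text{and}\qquad(2/\kappa)^C\log N .
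\]
It is $\Theta(\log N)$ for every fixed $\kappa>0$. Moreover, some polylogarithmic budget suffices if and only if $1/\kappa$ is at most polylogarithmic.

To compare with \cite[Theorem~1]{HC}, take $r=\Theta(\log^\alpha N)$. For every $\alpha>1$, Theorem~\ref{th:lower} relaxes its hypothesis
\[
\frac{\mathcal D(p\|q)}{\tau}=O\Big(\frac{\log N\sqrt{\log r}}{r}\Big)
\qquad\text{to}\qquad
\frac{\mathcal D(p\|q)}{\tau}\le\Big(\frac{\log N}{r}\Big)^{0.34},
\]
and raises the time bound from $e^{\Omega(\log^2N)}$ to $\exp(N^{1-\epsilon})$. For $\alpha<1$ it needs no hypothesis on the information.

For $\alpha=1$ the statement of \cite{HC} fails. Take $p=\frac12+\sqrt\tau$ and $q=\frac12-\sqrt\tau$. Then $\mathcal D(p\|q)/\tau\to8$, so its hypothesis holds for every budget $r=\Theta(\log N)$. But $\kappa\to2$, and Theorem~\ref{th:upper} cures the tree in linear time with such a budget. The factor $\sqrt{\log r}$ comes from Lemma~9(2) in the arXiv version of \cite{HC}. There, the cost of testing $r$ alternatives multiplies the logarithm of the inverse error probability. By a union bound this cost is only an additive $\log r$, and the difference matters at error probabilities $N^{-\Theta(1)}$.

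\paragraph{Proof idea.}
An outbreak of age $u$ has about $e^u$ nodes, so the flags say almost nothing about it until $u\approx\log(1/\kappa)$. By then its fastest branch has descended about $v_*u$ levels, and could be at any of $2^{v_*u}=\kappa^{-\gamma_*}$ nodes. During a long curing process, chance produces on the order of $\log N$ simultaneous outbreaks. The product of these two numbers is the lower bound. The same growth helps the controller: if it leaves an outbreak alone for time $O(\log(2/\kappa))$, the outbreak becomes visible while its size is still polynomial in $1/\kappa$.

\section{Proof sketch}

\subsection{Impossibility}
\begin{description}
\item[Step 1 (Section~\ref{sec:fast}):] Infection paths that descend at a speed just below $v_*$ form a supercritical branching process. We start many of them in random directions.
\item[Step 2 (Sections~\ref{sec:tip} and~\ref{sec:survive}):] Conditioning on the recent course of one path barely changes the law of the flags. The strategy therefore cannot aim at the tips, and the expected number of surviving paths grows exponentially.
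\item[Step 3 (Sections~\ref{sec:reinfect} and~\ref{sec:finish}):] From any large infected set with a low cut, this gives a massive reinfection with probability at least $N^{-\epsilon/4}$. Every attempt to finish the cure faces $N^{1-o(1)}$ such trials.
\end{description}

\subsection{Achievability}
We group the nodes into cells that are large enough to be tested reliably, and sweep one new cell per round. In each round we wait, test, and then treat around clusters of positive cells. False alarms occur all over the graph, so we cannot answer each of them. However, a true cluster either lies next to a recently treated or unswept cell, or has had a long time to grow. We therefore demand more evidence in places that have been left alone for longer.

\section{Proof of the impossibility result}

Let $n$ be the height of the tree and $L=\log N$. We may assume $\gamma\ge2$ and $\epsilon<1$. In this section, constants in $O(\cdot)$ depend only on $\gamma$. We choose $c_1\le1$ small in terms of $\gamma$ and $\epsilon$, then $c\le c_1$ small, and then $N$ large. The estimates hold for every strategy, from any stopping time and conditionally on the past.

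\subsection{Fast paths form a branching process}\label{sec:fast}

Fix $\gamma'$ and a rational $v$ with $\gamma<\gamma'<v\log2<\gamma_*$. For integers $b$ and $a=vb$, the expected number of downward paths of $a$ edges from a given node that are crossed in time $b$ is
\[
\mu=2^a\,\p(\mathrm{Poisson}(b)\ge a)\ge \frac{e^{-b}(2b)^a}{a!}=e^{b(v\log(2e/v)-1)-O(\log b)}.
\]
Since $2<v<v_*$, we can fix $a,b\ge1$ with $\mu\ge4$.

Let $\hat\kappa$ be the point of $[e^{-c\sqrt L},1]$ nearest to $\kappa$. The hypothesis gives $r\le c\hat\kappa^{-\gamma}L$. Extra budget can be left unused, so we assume $r=c\hat\kappa^{-\gamma}L\ge1$. Put $\Lambda=\log L+\log(1/\hat\kappa)$, and note that $\Lambda\le2c\sqrt L$.

For a small constant $\kappa_0=\kappa_0(\gamma)<1$, define
\[
k=\Big\lfloor\frac{\gamma'\log(1/\hat\kappa)}{a\log2}\Big\rfloor,\qquad
\delta=6(k+1)\sqrt{ab\,\hat\kappa\,e^{(k+1)b}}\qquad\text{if }\hat\kappa\le\kappa_0,
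\]
and $k=\delta=0$ otherwise. In the first case $\kappa\le\hat\kappa$, and $\hat\kappa e^{kb}\le\hat\kappa^{1-\gamma'/(v\log2)}$. So we can choose $\kappa_0$ such that in this case $k\ge1$ and $\delta\le1/(12(k+1))$.

Let $m=2^{h_0}$ be the largest power of two not exceeding $c_1L/(k+1)^2$. We have $m\ge1$ for small $c$, because $k+1=O(\Lambda)$. Put $\beta=2^abr/(m2^{ak})$. Since $\gamma'>\gamma$, the quantity $(k+1)^3\hat\kappa^{-\gamma}2^{-ak}$ is bounded, and so $(k+1)\beta=O(c/c_1)$. For small $c$ we obtain
\begin{equation}\label{eq:params}
\delta+\beta\le\frac1{6(k+1)},\qquad \frac rm\le2^{ak}.
\end{equation}

\textbf{Generation} $i$ consists of the nodes at depth $h_0+ai$. The \textbf{segment} of a node $y$ of generation $i+1$ is the path to $y$ from its ancestor in generation $i$, both ends included. Split time into consecutive \textbf{blocks} $0,1,2,\dots$ The first $k$ blocks are \emph{short}, of length $m/(r+m)$, and the others have length $b$. Until the end of Section~\ref{sec:survive}, assume that all $m$ nodes of generation $0$ are infected when block $0$ starts. The other nodes may be in any state.

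For each node of generation $0$, choose independently a uniform downward path to generation $k$, called its \textbf{lead}. Let $E$ be the event that:
\begin{enumerate}
\item for each $i<k$, the segment of each lead between generations $i$ and $i+1$ is crossed during block $i$;
\item during the short blocks, the clock does not ring and no node of generation $0$ sends an arrow to its parent.
\end{enumerate}
By Proposition~\ref{pr:paths} and \eqref{eq:params}, each of the $mk$ crossings has probability at least $e^{-O(k+1)}$. The second condition has probability at least $e^{-2mk}$. Given the leads, these events are independent, so
\begin{equation}\label{eq:E}
\p(E)\ge e^{-O(m(k+1)^2)}\ge e^{-O(c_1L)}.
\end{equation}
Write $\tp=\p(\,\cdot\mid E)$. The probability of $E$ is the same for all choices of leads, so they remain uniform and independent under $\tp$.

\begin{definition}
Let $y$ be in generation $i+1$. If $i<k$, call $y$ \textbf{open} if it lies on a lead. If $i\ge k$, call it open if its segment is crossed during block $i$. Call $y$ \textbf{hit} if its segment receives a cure mark during block $i$. All nodes of generation $0$ are \textbf{live}, and $y$ is live if it is open, it is not hit, and its ancestor in generation $i$ is live.
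\end{definition}

By induction, under $\tp$ every live node of generation $i$ is infected when block $i$ starts.

\subsection{The strategy cannot find the tip of a fast path}\label{sec:tip}

Let $\mathcal F_j$ record the seed, the history up to the start of block $j$, and the leads down to generation $\min(j,k)$. Fix $i\ge k$, a node $y$ of generation $i+1$, and its ancestor $x$ in generation $i-k$. Let $G_y$ be the event that $y$ and its ancestors in generations $i-k+1,\dots,i$ are all open. Each short block contributes a factor $2^{-a}$ to its probability, and each other block a factor $\mu2^{-a}$. Thus, when $x$ is live,
\begin{equation}\label{eq:xi}
\tp(G_y\mid\mathcal F_{i-k})=\xi_i:=2^{-a(k+1)}\mu^{\,i+1-k-(i-2k)^+}.
\end{equation}

\begin{lemma}\label{lem:tip}
If $k\ge1$ and $x$ is live, then
\[
\tp(y\text{ is hit}\mid\mathcal F_{i-k},G_y)\le\tp(y\text{ is hit}\mid\mathcal F_{i-k})+\delta .
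\]
\end{lemma}

\begin{proof}
We couple the two conditional laws over blocks $i-k,\dots,i$, which last at most $u=(k+1)b$ in total. First sample the leads, arrows, clock and labels under $\tp(\,\cdot\mid\mathcal F_{i-k})$. Let $\Gamma$ be the path from $x$ to $y$ together with, if $i-k<k$, the part below $x$ of the lead through $x$. It has at most $3a(k+1)$ nodes.

To get the second system, redirect that lead towards $y$, resample the arrows on the downward edges of $\Gamma$ from their law given $\mathcal F_{i-k}$ and $G_y$, and keep everything else. This gives the correct law: given the leads, the conditions that differ between the two systems involve only the resampled edges.

Let $S$ be the set reachable from $\Gamma$ during these blocks by the arrows that were kept. During the short blocks, this spread stays in the subtree of the generation-$0$ ancestor of $x$, and the kept arrows inside that subtree are unconditioned. In the other blocks all kept arrows are unconditioned. Proposition~\ref{pr:paths} gives $\E|S|\le9a(k+1)e^u$.

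Now fix both arrow systems, the clock and the labels, leaving only the flags random. Along any given sequence of flags, the two systems receive the same cure marks. A disagreement between their states can then arise only in $\Gamma$, or be passed on by a kept arrow. So the states agree outside $S$.

There are at most $(u+1)/\tau$ sampling times. At each of them, given the earlier flags, the two laws of the flags have Bhattacharyya coefficient at least $e^{-\hat\kappa\tau|S|}$. By Proposition~\ref{pr:bc}, the laws of the whole flag sequences are at total variation distance at most $\sqrt{2\hat\kappa(u+1)|S|}$.

Whether $y$ is hit is determined by the flags, clock, labels and seed. Averaging, and using Jensen's inequality and $u+1\le2(k+1)b$, we find that the two probabilities differ by at most $\sqrt{36ab\,\hat\kappa(k+1)^2e^u}=\delta$.
\end{proof}

The law on the right-hand side of Lemma~\ref{lem:tip} is the same for every $y$. This allows us to apply the budget constraint to all the paths at once.

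\subsection{Many fast paths survive}\label{sec:survive}

\begin{lemma}\label{lem:survive}
Let $Y_i$ be the number of live nodes in generation $i$. Then $\tE Y_{k+\ell}\ge3^\ell$ whenever $\ell\ge0$ and generation $k+\ell$ exists.
\end{lemma}

\begin{proof}
Put $f_i=\mu^{-(i-k)^+}\tE Y_i$, so that $f_0=\dots=f_k=m$. Let $i\ge k$. The expected number of open nodes of generation $i+1$ with a live ancestor in generation $i$ is $\mu\,\tE Y_i$. If such a node $y$ is not live, then its ancestor $x$ in generation $i-k$ is live, $G_y$ holds, and $y$ is hit.

A cure mark in block $i$ hits at most $2^a$ nodes, so $\sum_y\tp(y\text{ is hit})\le2^abr$. For $k\ge1$, Lemma~\ref{lem:tip} and \eqref{eq:xi} give
\[
\tE Y_{i+1}\ge\mu\,\tE Y_i-\xi_i\big(\delta\,2^{a(k+1)}\,\tE Y_{i-k}+2^abr\big).
\]
For $k=0$ we simply have $\tE Y_{i+1}\ge\mu\,\tE Y_i-2^abr$. In both cases, dividing by $\mu^{i+1-k}$ yields
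\begin{equation}\label{eq:f}
f_{i+1}\ge f_i-\delta f_{i-k}-\beta m\,\mu^{-(i-2k)^+}.
\end{equation}

Let $\eta=1/(4(k+1))$. We show that $f_{i+1}\ge(1-\eta)f_i$, by an induction like the one in the Lov\'asz Local Lemma. The claim is clear for $i<k$. Suppose it holds for all indices below $i\ge k$. Since $(1-\eta)^k\ge3/4$ and $1-\eta\ge1/\mu$,
\[
f_{i-k}\le\tfrac43f_i,\qquad f_i\ge m(1-\eta)^{i-k}\ge\tfrac34\,m\,\mu^{-(i-2k)^+}.
\]
By \eqref{eq:params}, the loss in \eqref{eq:f} is at most $\frac43(\delta+\beta)f_i\le\eta f_i$. This completes the induction, and $\tE Y_{k+\ell}\ge m(3\mu/4)^\ell\ge3^\ell$.
\end{proof}

\subsection{A low cut allows a massive reinfection}\label{sec:reinfect}

Set
\[
K=\lceil16rn\rceil+1,\qquad \ell=\lceil\log_3(2K)\rceil,\qquad h=h_0+a(k+\ell),\qquad F=2^{n-h-2}.
\]
Then $h=O(\Lambda)$, so $F=N^{1-o(1)}$. Call the cut of the infected set \textbf{low} if it is less than $2r$.

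\begin{lemma}\label{lem:escape}
There is a deterministic $u_0=O(L)$ with the following property. From any state with at least $F$ infected nodes and a low cut, the number of infected nodes reaches at least $4F$ within time $u_0$ with probability at least $N^{-\epsilon/4}$.
\end{lemma}

\begin{proof}
We ask for four events in succession.

\emph{Reaching the root.} If the root is susceptible, the edge above each infected component belongs to the cut. Some component then has at least $F/(2r)$ nodes. The depth $d$ of its top node satisfies $2^{n-d+1}\ge F/(2r)$, so $d=O(\Lambda)$. In each of $d$ intervals of length $1/r$, ask for the next upward arrow and for no ring. This has probability at least $(2er)^{-d}\ge e^{-O(\Lambda^2)}$.

\emph{Infecting generation $0$.} For $j=1,\dots,h_0$, take an interval of length $2^j/(r+m)\le1$. Ask for no ring, and for a downward arrow into each node of depth $j$. By \eqref{eq:params}, this has probability at least
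\[
\prod_{j=1}^{h_0}\Big(\frac{2^j}{2e(r+m)}\Big)^{2^j}\ge e^{-O(m(k+1))}\ge e^{-O(c_1L)}.
\]

\emph{Infecting $K$ nodes at depth $h$.} Start block $0$. We have $Y_{k+\ell}\le2^h$, and $\tE Y_{k+\ell}\ge2K$ by Lemma~\ref{lem:survive}. Hence $\tp(Y_{k+\ell}\ge K)\ge2^{-h}$. By \eqref{eq:E}, with probability at least $2^{-h}e^{-O(c_1L)}$ under $\p$, there are $K$ infected nodes at depth $h$ when block $k+\ell$ starts.

\emph{Filling a subtree.} During the next $4n$ time units, all downward paths that start at depth $h$ are crossed, except with probability at most $N2^ne^{-2n}=o(1)$. With probability at least $3/4$, the clock rings at most $16rn<K$ times. If both events occur, one of the $K$ subtrees receives no mark and becomes fully infected. It has at least $4F$ nodes.

The total duration is $O(L)$. The total probability is at least $e^{-O(\Lambda^2+c_1L)}\ge N^{-O(c^2+c_1)}$, which is at least $N^{-\epsilon/4}$ for small $c_1$ and $c$.
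\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}\label{sec:finish}

An \emph{attempt} begins when $|X_u|$ falls to $2F$ after having been at least $4F$. It ends when $|X_u|\in\{F,4F\}$, and it \emph{succeeds} if it ends at $F$. Let $\theta_u$ be the time spent with a low cut since the attempt began.

Cures occur at rate at most $r$ and double $2^{-|X_u|}$. Infections occur at a rate equal to the cut and halve it. Therefore $2^{2F-|X_u|}e^{-r\theta_u}$ is a nonnegative supermartingale that starts at $1$. The probability that the attempt succeeds with $\theta\le F/(2r)$ is thus at most $(\sqrt e/2)^F$.

Start a trial of length $u_0$ whenever the cut is low and no trial is running. If the attempt ends with $\theta>F/(2r)$, more than $F/(2ru_0)=N^{1-o(1)}$ trials began during it. All but the last were completed without reaching $4F$. By Lemma~\ref{lem:escape}, given the past, an attempt succeeds with probability at most
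\[
(\sqrt e/2)^F+(1-N^{-\epsilon/4})^{F/(2ru_0)-1}\le\exp(-N^{1-\epsilon/2}).
\]

Curing the tree requires a successful attempt, and every attempt begins at a ring of the clock. So the probability of curing by time $u$ is at most $ru\exp(-N^{1-\epsilon/2})$. For $u=2\exp(N^{1-\epsilon})$ this is $o(1)$, and the theorem follows. \qed

\section{A strategy achieving the upper bound}

We derive both parts of Theorem~\ref{th:upper} from one statement. The auxiliary notation of Section~4 is no longer in force.

\begin{proposition}\label{pr:cells}
Let a connected graph have degrees at most $\Delta$, where $\Delta\ge2$. Suppose that its nodes are partitioned into $J$ \textbf{cells}, that each cell has at least $1/\kb$ nodes, and that any two nodes of a cell are joined inside it by a path with at most $D$ nodes. Then the graph can be cured from any initial state in expected time at most $CJD$ with budget $e^{CD}(W+\log N)$, where $C$ depends only on $\Delta$.
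\end{proposition}

We choose large integers $B,B',B'',M$, in this order and depending only on $\Delta$, and put
\[
t=MD,\qquad T=(B+3)t,\qquad\rho=B't,\qquad R=e^{B''t},\qquad\lambda=t/8 .
\]
Constants in $O(\cdot)$ may depend on $\Delta,B,B',B''$, but \emph{not on $M$}.

Two cells are neighbors if an edge joins them. Connectivity and distance for cells refer to this relation. A cell has at most $\sigma=\Delta^D$ nodes and at most $d=\Delta^{D+1}=e^{O(t/M)}$ neighbors. At most $d^{2s}$ connected sets of $s$ cells contain a given cell, as one sees by walking around a spanning tree. At most $\nu=\Delta^{\rho+4t}=e^{O(t)}$ nodes lie within graph distance $\rho+t$ of a given cell.

Curing every node at rate $2\Delta$ gives $\E|X_u|\le Ne^{-\Delta u}$, and hence expected curing time at most $1+\log N$. If $J<M$, then $N<M\sigma$, and this \emph{uniform strategy} proves the proposition. From now on $J\ge M$.

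\subsection{Description of the strategy}

We first describe a \textbf{pass} of $2J$ rounds with no limit on the budget. The limit is imposed in Section~\ref{sec:combine}.

Take an ordering of the nodes that attains the {\sc CutWidth}, and order the cells by their first nodes. The set $V_i$ of cells \textbf{swept} in round $i$ consists of the first $\min(i,J)$ cells. In particular $V_0=\emptyset$.

\begin{definition}
A cell is \textbf{disturbed} in round $j\ge0$ if it, or one of its neighbors, lies outside $V_j$ or contains a node treated in round $j$. In round $i$, the \textbf{age} of a cell $x\in V_i$ is the least $a\ge1$ such that $x$ was disturbed in round $i-a$. Its \textbf{price} is
\[
\pi(x)=\frac M4+\frac2\lambda\log\mathrm{age}(x).
\]
\end{definition}

Ages in round $i$ are at most $i$. Each round $i\ge1$ lasts time $T$ and has three phases.
\begin{enumerate}
\item \textbf{Wait} for time $(B+1)t$, curing nothing.
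\item \textbf{Test} for time $t$, curing nothing. For each $x\in V_i$, put $y_x=1$ (\emph{positive}) if its flags in this phase are at least as likely under parameter $p$ as under $q$. Otherwise put $y_x=-1$ (\emph{negative}). Choose $A_i\subseteq V_i$ to maximize
\[
\mathrm{score}(A)=\sum_{x\in A}y_x-\sum_{\text{components }P\text{ of }A}\ \min_{x\in P}\pi(x).
\]
\item \textbf{Treat} every node within distance $\rho+t$ of a cell of $A_i$, at rate $R$ and for time $t$.
\end{enumerate}

\subsection{Properties of the strategy}

Let $\partial_i$ be the set of cells in $V_i$ that have an unswept neighbor, and let $w_i=|\partial_i|$. The swept cells are exactly those that meet a certain initial segment of the node ordering. Each cell of $\partial_i$ contains the inner end of an edge leaving that segment. Hence $w_i\le W$, and $w_i=0$ for $i\ge J$.

A cell is \textbf{occupied} if it contains an infected node. Given the past and the course of the infection up to the end of the test phase, the tests are independent. Each uses at least $(t-1)/(\kb\tau)$ samples. By Proposition~\ref{pr:bc}, a cell that is fully infected throughout the phase, or unoccupied throughout it, gets the wrong sign with probability at most $e^{1-t}$.

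To control means and tails together, we use exponential stochastic inequalities \cite{GPM}. Write $Z\preceq Y$ if $\E e^{(Z-Y)/b}\le1$ for some deterministic \emph{scale} $0<b\le e^{O(t)}$. By convexity, such inequalities can be added and chained, and their scales add. Multiplying both sides by a positive number multiplies the scale by that number. Jensen's and Markov's inequalities give
\begin{equation}\label{eq:esi}
\E Z\le\E Y,\qquad\p(Z>Y+bs)\le e^{-s}.
\end{equation}

Let $n_i$ be the number of occupied cells of $V_i$ at the start of round $i$. Let $Z_i$ count the nodes reachable during round $i$ from these cells or from $\partial_i$. Every node of a swept cell that is infected at some time in the round is counted. Proposition~\ref{pr:spread} gives
\begin{equation}\label{eq:Z}
Z_i\preceq8\sigma e^{\Delta T}(n_i+w_i).
\end{equation}

We first show that false alarms do not make the treated set large.

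\begin{lemma}\label{lem:load}
With $A_0=\emptyset$, we have $|A_i|\preceq tZ_i+W+\frac12\max_{j<i}|A_j|$.
\end{lemma}

\begin{proof}
Condition on the past and on the infection up to the end of the test phase. Let $z\le Z_i$ be the number of swept cells occupied during that phase. For these cells $e^{\lambda y_x}\le e^\lambda$. For the other swept cells, $\E e^{\lambda y_x}\le e^{-\lambda}+e^{\lambda+1-t}\le2e^{-\lambda}$. The empty set has score $0$, so $\mathrm{score}(A_i)\ge0$. Root each component of a set $A$ at its cheapest cell. Then
\[
\E e^{|A_i|}\le\sum_{A\subseteq V_i}e^{|A|}\,\E e^{\lambda\,\mathrm{score}(A)}
\le e^{2\lambda z}\exp\Big(\sum_{x\in V_i}e^{-\lambda\pi(x)}\sum_{s\ge1}\big(2d^2e^{1-\lambda}\big)^s\Big).
\]
For large $M$ the inner sum is at most $1$. Also $e^{-\lambda\pi(x)}=e^{-Mt/32}\,\mathrm{age}(x)^{-2}$.

A cell of age $a$ is the cell added in round $i-a+1$, or lies in $\partial_{i-a}$, or was disturbed by the treatment of round $i-a$. There are at most $1+W+(d+1)\nu|A_{i-a}|$ such cells. For large $M$, therefore,
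\[
\sum_{x\in V_i}e^{-\lambda\pi(x)}\le e^{-Mt/32}\sum_{a=1}^i\frac{1+W+(d+1)\nu|A_{i-a}|}{a^2}\le W+\tfrac12\max_{j<i}|A_j|.
\]
This proves the lemma with scale $1$.
\end{proof}

\subsection{Little infection survives a round}

\begin{lemma}\label{lem:contract}
For $1\le i\le2J$,
\[
n_{i+1}\preceq\sum_{a=0}^{i-1}4^{-a-1}n_{i-a}+e^{O(t)}\,W\,\mathbf 1_{\{i<J\}}.
\]
\end{lemma}

\begin{proof}
Measure time from the start of round $i$. Let $U$ be the set of swept cells occupied at time $Bt$, so that $|U|\le Z_i$. A component of $U$ is \emph{small} if it has fewer than $M$ cells, and \emph{large} otherwise. A cell of a large component is \emph{missed} if its distance in cells from $A_i$ is at least $M$.

Consider a node of a swept cell that is infected at time $T$, and trace its infection back to time $Bt$. The chain either meets a cell of $\partial_i$ or starts in a cell of $U$. So the node falls under one of four cases, where reachability refers to $[Bt,T]$.
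\begin{enumerate}
\item It is reachable from $\partial_i$ or from a small component.
\item It is reachable from the large components and is at distance at least $\rho$ from all of them.
\item It is within distance $\rho$ of a cell of a large component that is not missed.
\item It is within distance $\rho$ of a missed cell.
\end{enumerate}
Let $H_1,\dots,H_4$ count the infected nodes in the four cases. Then $n_{i+1}\le H_1+\dots+H_4+\mathbf 1_{\{i<J\}}$.

We will use the following observation twice. Let $Q$ be a component of $U$ with $s<J$ cells. Suppose that $Q$ and its neighboring cells have been swept and untreated from some earlier moment until time $Bt$. The neighboring cells are unoccupied at time $Bt$, so they were unoccupied during that whole period. Hence $Q$ contained an infected node when the period began. Join that node to a neighboring cell by a path through $Q$ with at most $sD$ edges. This path was not crossed during the period. We call it a \emph{stalled path} of $Q$. Stalled paths of distinct components share no directed edge.

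\medskip\noindent\textbf{Case 1: the outbreak was too small.}
At most $w_i$ small components meet $\partial_i$. Each of the others has a stalled path for $[0,Bt]$ with at most $t$ edges, starting at one of at most $\sigma n_i$ nodes. By Proposition~\ref{pr:stall}, their number $m_0$ satisfies
\[
m_0\preceq\sigma(2\Delta)^{t+1}e^{-Bt/4}\,n_i .
\]
The small components are determined at time $Bt$, so Proposition~\ref{pr:spread} gives $H_1\preceq8e^{3\Delta t}\sigma M(m_0+2w_i)$. Since $\sigma\le\Delta^t$ and $M\le t$, a large $B$ depending only on $\Delta$ yields
\[
H_1\preceq n_i/16+e^{O(t)}w_i .
\]

\noindent\textbf{Case 2: the infection travelled too far.}
Proposition~\ref{pr:spread} gives
\[
H_2\preceq8e^{3\Delta t}(3e\Delta/B')^{B't/2}\,\sigma|U|.
\]
By \eqref{eq:Z}, a large $B'$ yields $H_2\preceq(n_i+w_i)/16$.

\medskip\noindent\textbf{Case 3: the treatment failed.}
At most $\nu|U|$ nodes satisfy the distance condition, and they are determined before the treatment begins. Each is within distance $\rho+MD=\rho+t$ of a cell of $A_i$, so it is treated. It can be infected at time $T$ only if it receives no cure mark in the phase, or receives an arrow after its last mark. These events are independent for distinct nodes, and each has probability at most $e^{-Rt}+\Delta/R\le(\Delta+1)/R$. Thus $H_3\preceq2(\Delta+1)\nu|U|/R$, with scale $1$. By \eqref{eq:Z}, a large $B''$ yields $H_3\preceq(n_i+w_i)/16$.

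\medskip\noindent\textbf{Case 4: part of a large outbreak was missed.}
Put $a_s=\lfloor e^{\lambda s/8}\rfloor$. Call a large component with $s$ cells \emph{old} if all its cells have age greater than $a_s$. Let $m_s$ be the number of old components with $s\ge M$ cells.

If such a component exists, then $a_s<i\le2J$, which forces $s<J$ when $M$ is large. Its cells were undisturbed in rounds $i-a_s,\dots,i-1$. So it has a stalled path that is not crossed in those rounds, starting at one of at most $\sigma n_{i-a_s}$ nodes. By Proposition~\ref{pr:stall},
\[
\nu s\,m_s\preceq\nu s\,\sigma(2\Delta)^{sD+1}e^{-a_sT/4}\,n_{i-a_s},\qquad\text{with scale }\frac{4\nu s}{a_sT}.
\]
The factor $\nu s\sigma(2\Delta)^{sD+1}$ is $e^{O(st)}$, whereas $a_s=\lfloor e^{st/64}\rfloor$. For large $M$, the coefficient of $n_{i-a_s}$ is therefore at most $4^{-a_s-1}$, the scales sum over $s\ge M$ to at most $\nu$, and the $a_s$ are distinct. Hence
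\begin{equation}\label{eq:old}
\nu\sum_{s\ge M}s\,m_s\preceq\sum_{a=1}^{i-1}4^{-a-1}n_{i-a}.
\end{equation}

Now let $Q$ be a large component that is not old. It contains a cell of price at most $M/4+|Q|/4\le|Q|/2$. Let $P$ be a component of $Q\setminus A_i$ that contains a missed cell.
\begin{itemize}
\item If $P$ has a neighbor in $A_i$, then $|P|\ge M$ by the definition of a missed cell. Adding $P$ to $A_i$ does not increase the total price, so maximality gives $\sum_{x\in P}y_x\le0$.
\item Otherwise $P=Q$, so $|P|\ge M$, and maximality gives $\sum_{x\in P}y_x\le|P|/2$.
\end{itemize}
In both situations $P$ is \emph{bad}: it is a connected subset of $U$ with at least $M$ cells, at least a quarter of which are negative. Let $Y$ be the largest total size of a family of disjoint bad sets. We have shown that $H_4\le\nu\big(Y+\sum_{s\ge M}s\,m_s\big)$.

Condition on the history up to time $Bt$. By Proposition~\ref{pr:paths}, the internal arrows of a cell of $U$ fail to infect all of it by time $(B+1)t$ with probability at most $\sigma2^De^{-t/2}$. These failures are independent for distinct cells. It follows that any $j$ given cells of $U$ are all negative with probability at most $(\sigma2^De^{-t/2}+e^{1-t})^j\le e^{-jt/4}$. Summing over families of disjoint connected sets, and over the choices of their negative cells, gives
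\[
\E e^Y\le\exp\Big(|U|\sum_{s\ge M}\big(2e\,d^2e^{-t/16}\big)^s\Big)\le\exp\big(e^{-Mt/20}|U|\big)
\]
for large $M$. With \eqref{eq:Z}, and again for large $M$, we get $\nu Y\preceq(n_i+w_i)/16$.

Adding this to \eqref{eq:old} and to the first three cases proves the lemma.
\end{proof}

\subsection{Combining the results for all rounds}\label{sec:combine}

\begin{proof}[Proof of Proposition~\ref{pr:cells}]
We claim that $\E n_i\le J2^{J-i}$. This is trivial for $i\le J$. For later rounds it follows by induction from Lemma~\ref{lem:contract} and \eqref{eq:esi}, because $\sum_{a\ge0}4^{-a-1}2^a=1/2$. So the pass fails to cure the graph with probability at most $\E n_{2J+1}\le1/4$.

Apply the tail bound in \eqref{eq:esi}, with $s=\log(24N)$, to \eqref{eq:Z} and to Lemmas~\ref{lem:load} and~\ref{lem:contract} in every round. These are at most $6N$ inequalities. With probability at least $3/4$, all of them hold as ordinary inequalities with an extra term $e^{O(t)}\log N$. Since $n_1\le1$ and $\sum_{a\ge0}4^{-a-1}=1/3$, induction bounds first every $n_i$, then every $Z_i$, and then every $|A_i|$ by $e^{O(t)}(W+\log N)$. On this event the total curing rate never exceeds
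\[
R\nu\max_i|A_i|\le e^{O(t)}(W+\log N).
\]

Take the right-hand side as the budget. Run one pass after another, and stay idle for the rest of any pass that would exceed the budget. From any state, a pass cures the graph with probability at least $1/2$. The expected curing time is thus at most $4JT$. Since $t=MD$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
If $N<1/\kb$, use the uniform strategy. Otherwise we construct cells and apply Proposition~\ref{pr:cells}, noting that $J\le\kb N$.

For the tree, let $j=\lceil\log_2(1+1/\kb)\rceil$. Group the levels into consecutive bands, each with between $j$ and $2j-1$ levels, and take the components of the bands as cells. Each has at least $2^j-1\ge1/\kb$ nodes, and we can take $D=4j\le8\log_2(2/\kb)$. Then $e^{CD}=(2/\kb)^{O(1)}$ and $JD=O(N)$. Depth-first order shows that $W=O(\log N)$.

For a general graph, let $s=\lceil1/\kb\rceil$, and choose a maximal set of centers at pairwise distances greater than $2s$. Assign each node to its nearest center, breaking ties by a fixed order on the centers. Each cell contains the ball of radius $s$ around its center, so it has at least $s$ nodes. Each node is joined to its center inside its cell by a path with at most $2s$ edges. We can therefore take $D=4s+1\le9/\kb$, and $JD\le9N$.
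\end{proof}

\begin{remark}\label{rem:equality}
The budget constraint is written as an equality in \cite{HC}. This does not affect the counterexample of Section~\ref{sec:main}, in which $\kb=1$. In rounds $i<J$, spend the surplus on the last cell, since the analysis makes no assumption about unswept cells. In rounds $i\ge J$, spend it on one uniformly random node. Without this last change, Lemma~\ref{lem:contract} gives $\E n_i=O(W)$ for $i\le J$, and then $\E n_i=O(W2^{J-i})$. By \eqref{eq:Z}, the random node is infected at some time in those rounds with probability $O(W/N)=o(1)$. Outside this event the surplus has no effect.
\end{remark}

\section{Conclusion}

On the complete binary tree, and for $e^{-o(\sqrt{\log N})}\le\kappa\le1$, the budget needed for polynomial-time curing is $\log N$ times a factor that lies between two fixed powers of $1/\kappa$, up to constants. Tests of fixed accuracy thus cost only a constant factor, while the cost of weak tests grows at least almost cubically. We have not determined the exponent: the lower bound gives $2.988\ldots$, and the constant in the upper bound is large and was not optimized. We also do not know whether the factor $e^{C/\kappa}$ can be replaced by a power of $1/\kappa$ on all bounded-degree graphs.

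\appendix
\section{Complementary results}

\subsection{Standard estimates}

\begin{proposition}\label{pr:paths}
A path with $\ell$ edges is crossed in time $u$ with probability at least $e^{-u}u^\ell/\ell!$, and fails to be crossed with probability at most $2^\ell e^{-u/2}$. In a tree of maximum degree $3$, the expected number of nodes reachable from one node in time $u$ is at most $3e^u$.
\end{proposition}

\begin{proof}
Let $Y$ be Poisson with mean $u$. The crossing probability is $\p(Y\ge\ell)\ge\p(Y=\ell)$, and $\p(Y<\ell)\le2^\ell\,\E2^{-Y}=2^\ell e^{-u/2}$. The expected number of reachable nodes is at most
\[
1+\sum_{\ell\ge1}3\cdot2^{\ell-1}\p(Y\ge\ell)=1+3\,\E(2^Y-1)\le3e^u. \qedhere
\]
\end{proof}

The \emph{Bhattacharyya coefficient} of two laws $P,Q$ on a finite set is $\mathrm{BC}=\sum_\omega\sqrt{P(\omega)Q(\omega)}$. For one flag with parameter $p$ or $q$, it equals $e^{-\kappa\tau}$.

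\begin{proposition}\label{pr:bc}
The total variation distance between $P$ and $Q$ is at most $\sqrt{1-\mathrm{BC}^2}$. Each error probability of the test that picks the larger likelihood is at most $\mathrm{BC}$. If $P,Q$ are laws of a sequence, and the conditional laws of the $j$th term have coefficient at least $b_j$ after every prefix, then $\mathrm{BC}\ge\prod_jb_j$. For independent terms the coefficients multiply.
\end{proposition}

\begin{proof}
The first claim is Cauchy--Schwarz applied to $|P-Q|=|\sqrt P-\sqrt Q|(\sqrt P+\sqrt Q)$. The second follows from $\min(P,Q)\le\sqrt{PQ}$. The last two follow by summing over the terms from last to first.
\end{proof}

\subsection{Unusually fast and unusually slow spread}

Here the degrees are at most $\Delta$, where $\Delta\ge2$, and $S$ is a set of nodes determined at the start of a time interval of length $u$. Expectations are conditional on the history up to that start.

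\begin{proposition}\label{pr:spread}
For an integer $\ell\ge0$, let $Z$ count the nodes reachable from $S$ during the interval that are at distance at least $\ell$ from $S$. Put $g=e^{\Delta u}$ and $\phi=(\Delta u)^\ell/\ell!$. Then
\[
\E\exp\Big(\frac{Z-8g\sqrt\phi\,|S|}{4g}\Big)\le1 .
\]
\end{proposition}

\begin{proof}
Place a particle at each node of $S$. Let every particle give birth onto each neighboring node at rate $1$, and add dummy births to make its total birth rate $\Delta$. If the first particle at each node uses that node's arrows, then every reachable node holds a particle. A node counted by $Z$ holds a particle of generation at least $\ell$.

The families of the initial particles are independent. The size $G$ of one family is geometric with mean $g$, so $\E e^{G/(2g)}\le2$. The expected number of its particles in generation $\ell$ is $\phi$, so the event $A$ that there is one has probability at most $\phi$. By Cauchy--Schwarz,
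\[
\E e^{G\mathbf 1_A/(4g)}\le1+\sqrt{2\phi}\le e^{2\sqrt\phi}.
\]
Multiplying over the $|S|$ families proves the claim.
\end{proof}

\begin{proposition}\label{pr:stall}
Let $u\ge4$. Consider families of paths that start in $S$, have between $1$ and $\ell$ edges, share no directed edge, and are not crossed during the interval. The largest size $Z$ of such a family satisfies
\[
\E\exp\Big(\frac u4\big(Z-(2\Delta)^{\ell+1}e^{-u/4}|S|\big)\Big)\le1 .
\]
\end{proposition}

\begin{proof}
There are at most $|S|\Delta^{\ell+1}$ candidate paths. Paths that share no directed edge are crossed independently, and each fails with probability at most $2^\ell e^{-u/2}$. Summing over all families,
\[
\E e^{uZ/4}\le\big(1+2^\ell e^{-u/4}\big)^{|S|\Delta^{\ell+1}}\le\exp\big((2\Delta)^{\ell+1}e^{-u/4}|S|\big).
\]
The claim follows because $u/4\ge1$.
\end{proof}

\end{document}
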